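# The Worst-Case Value of Inequality Constraints in Attack-Resilient Estimation at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much convex constraints on states and attack signals can reduce the worst-case mean-square error of attack-resilient estimation when the noise level $\sigma$ is small. The plant is a linear time-varying Gaussian system with invertible dynamics. It is stabilizable through the attack channel, and its unconstrained filter has bounded gains and covariances. The attacker may use feedback, but must stay in bounded sets and respect strictly feasible state constraints with probability at least $1-\sigma^3$. When $\rho=\sigma\sqrt{\log(T/\sigma)}$ is small, we prove that the largest reduction that any causal estimator can guarantee over $T$ steps is $\sigma^4J^\star(1+O(\rho))$. The coefficient $J^\star$ is of order $T$ and is given by a Bellman recursion in which every step is a Schrödinger eigenvalue problem. A randomized feedback attack gives the lower bound on the error, and a recursive filter attains it. The projection algorithm `CARE` guarantees at most an exponentially small part of this reduction. A vehicle example gives $J^\star$ in closed form.

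## 1. Introduction

An attack on a cyber-physical system acts through hardware with known limits. Actuators saturate, and the plant has to remain in an operating region. Wan, Kim, Hovakimyan and Voulgaris [1, 2] proposed to use these limits in estimation. Their algorithm, `CARE`, computes minimum-variance unbiased estimates of the state and the attack, and projects both onto the constraints.

The comparison in [1] is with the unconstrained filter. It leaves open how much improvement can be guaranteed against an attacker who knows the constraints and watches the plant, and whether projection obtains that improvement. We answer both questions for small noise.

**Related work.** Unbiased filtering with unknown inputs was developed in [3, 4, 5]. Projection of a Kalman estimate is studied in [6], and minimax filtering with equality constraints in [7]. Bounds for linear estimators under adversarial measurement perturbations are given in [8]. Freyberger and Kappenberg [9] compare projection metrics in a static Gaussian model. They observe that interior parameters prevent a projection from lowering the maximal risk. Theorem 12(i) below is a dynamic form of that observation.

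The closest sharp results are static. Bickel [10] and Levit [11] showed that the minimax risk for a normal mean in $[-b,b]$ is $\sigma^2-\pi^2\sigma^4/b^2+o(\sigma^4)$. In several dimensions the coefficient is a principal Dirichlet eigenvalue [12, 13]. We take from this theory the use of a squared ground state as a prior, and of its logarithmic gradient as a correction. Farokhi and Sandberg minimize the Fisher information of constrained noise for privacy [14], including under battery constraints [15].

In the static theory, the parameter is independent of the noise and has fixed dimension. Here the attack depends on earlier noise, the estimator is causal, and the state constraints couple a growing number of steps. The answer changes as a result (see Remark 13). We know of no earlier matching bounds over all causal estimators for this problem.

The proofs also use Stein's identity [16], the integration by parts behind the van Trees inequality [17], viability sets [18], and a cutoff modeled on the IMS localization formula [19]. Posterior resampling is used as in the perception–distortion literature [20]. None of the theorems of [1] is needed.

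**Contributions.** The following results hold under Assumption 1 and the small-noise condition (6).

*i)* We construct one feedback attack against which no estimator improves on the unconstrained filter by more than $\sigma^4J^\star(1+O(\rho))$.

*ii)* We design a ground-state estimator (`GSE`) that guarantees this improvement against every admissible attack. The constants in both bounds are independent of the horizon.

*iii)* We show that `CARE` guarantees an improvement of at most $O(Te^{-c/\sigma^2})$. The same limit applies to every estimator if the attacker can foresee the next sensor noise.

*iv)* If the constraints are wrong, the total mean-square error of `GSE` is still at most $1+O(1/\log(T/\sigma))$ times that of the unconstrained filter.

**Paper organization.** Section 2 formulates the problem. Section 3 states and derives `GSE`. Section 4 proves the bounds, Section 5 evaluates them for a vehicle, and Section 6 concludes.

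## 2. Preliminaries

**Notations.** We write $\|a\|_S^2=a^\top Sa$ and $\tilde a=a-\hat a$. The closed unit ball is $\mathbb B$. A *test function* on an open set $O$ is a real $\psi\in C_c^\infty(O)$ with $\int\psi^2=1$.

In formulas for the step from $k$ to $k+1$, the matrices $C,R,W$ carry the index $k+1$, and all other unindexed matrices carry the index $k$. Positive constants $c,c',c_0,c_1$, and those in $O(\cdot)$, depend only on the dimensions, the weight $\omega$ below, and the bounds in Assumption 1. They do not depend on $\sigma$ or $T$.

**Problem formulation.** For $k=0,\dots,T-1$, consider
$$
x_{k+1}=A_kx_k+B_ku_k+G_kd_k+w_k,\qquad y_{k+1}=C_{k+1}x_{k+1}+v_{k+1}. \tag{1}
$$
Here $x_k\in\mathbb R^m$ is the state, $u_k$ is a known deterministic input, and $d_k\in\mathbb R^p$ is the attack. The vectors $x_0\sim\mathcal N(\bar x_0,\sigma^2P_0)$, $w_k\sim\mathcal N(0,\sigma^2Q_k)$ and $v_k\sim\mathcal N(0,\sigma^2R_k)$ are independent. As in [1], $\operatorname{rank}(C_{k+1}G_k)=p$, and we take $p\ge1$.

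The constraints are $d_k\in D_k$ and $x_{k+1}\in X_{k+1}$, for closed convex sets such as the polyhedra of [1]. We set $X_0=\mathbb R^m$.

An *attack* chooses $d_k$ as a measurable function of $x_0,w_0,\dots,w_k,v_1,\dots,v_k$ and an independent random seed. It is *admissible* if $d_k\in D_k$ always and
$$
\mathbb P(x_k\in X_k\text{ for all }k\le T)\ge1-\sigma^3 .
$$
Some tolerance is needed, since Gaussian process noise generally prevents a state constraint from holding almost surely.

**Unconstrained estimation.** Define
$$
\begin{aligned}
P^-&=AP_kA^\top+Q, & \Sigma&=CP^-C^\top+R,\\
P^d&=(G^\top C^\top\Sigma^{-1}CG)^{-1}, & M&=P^dG^\top C^\top\Sigma^{-1},\\
L&=P^-C^\top\Sigma^{-1}, & \Gamma&=I-LC,\\
K&=L+\Gamma GM, & F&=(I-KC)A,
\end{aligned}
$$
and $P_{k+1}=(I-KC)P^-(I-KC)^\top+KRK^\top$. Then $MCG=I$ and $KCG=G$. Among gains with $KCG=G$, this $K$ is the unique minimizer of $\operatorname{tr}P_{k+1}$ [3, 4].

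**Assumption 1.** The following hold uniformly in $k$.

1. The matrices $A_k^{\pm1},Q_k^{\pm1},R_k^{\pm1},C_k,G_k,M_k,P_k$ and $P_0^{-1}$ are bounded.
2. There are bounded $H_k$ such that $A_k+G_kH_k$ is uniformly exponentially stable.
3. The sets $D_k$ have bounded diameters. For some $r_0>0$, a noise-free trajectory $(x_k^\circ,d_k^\circ)$ of (1) from $\bar x_0$ satisfies $x_k^\circ+r_0\mathbb B\subset X_k$ and $d_k^\circ+r_0\mathbb B\subset D_k$.

**Remark 2.** The bounds in parts 1 and 2 make the constants independent of $T$. For a fixed horizon they hold automatically, provided that $A_k,Q_k,R_k,P_0$ are invertible.

We subtract $(x_k^\circ,d_k^\circ)$ throughout. Thus $\bar x_0=0$, the term $B_ku_k$ disappears, and every constraint set contains $r_0\mathbb B$. The unconstrained filter is
$$
\nu_k=y_{k+1}-CA\hat x_k^u,\qquad \hat d_k^u=M\nu_k,\qquad \hat x_{k+1}^u=A\hat x_k^u+K\nu_k, \tag{2}
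$$
with $\hat x_0^u=0$. `CARE` coincides with (2) until a constraint first becomes active.

Put $\iota_k=C(A\tilde x_k^u+w_k)+v_{k+1}$ and $\ell_k=L(I-CGM)\iota_k$. Then
$$
\nu_k=CGd_k+\iota_k,\qquad \hat x_{k+1}^u=A\hat x_k^u+G\hat d_k^u+\ell_k, \tag{3}
$$
$$
\tilde d_k^u=-M\iota_k,\qquad \tilde x_{k+1}^u=F\tilde x_k^u+(I-KC)w_k-Kv_{k+1}. \tag{4}
$$
Hence $\iota_k$, $\ell_k$ and the stacked error $e_{k+1}=(\tilde x_{k+1}^u,\tilde d_k^u)$ are fixed linear functions of the noise, whatever the attack. Each is centered Gaussian with covariance $O(\sigma^2)$.

**Problem statement.** An *estimator* returns $(\hat x_{k+1},\hat d_k)$ as a measurable function of $y_1,\dots,y_{k+1}$. For a fixed $\omega\ge0$, its risk under an attack is
$$
\mathcal R=\mathbb E\sum_{k=0}^{T-1}\big(\|\tilde x_{k+1}\|^2+\omega\|\tilde d_k\|^2\big). \tag{5}
$$
The filter (2) has risk $\mathcal R^u=\sigma^2\sum_k(\operatorname{tr}P_{k+1}+\omega\operatorname{tr}P_k^d)$ under every attack. We seek the minimax risk
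$$
\mathcal R^\star=\inf_{\text{estimators}}\ \sup_{\text{admissible attacks}}\mathcal R
$$
in the regime
$$
0<\sigma\le\tfrac12,\qquad \rho\triangleq\sigma\sqrt{\log(T/\sigma)}\le c_0, \tag{6}
$$
where $c_0$ is sufficiently small. This allows horizons exponentially large in $\sigma^{-2}$.

## 3. Algorithm Design

`GSE` replaces projection by a small correction that also acts inside the feasible set. Section 3.1 defines the algorithm and the coefficient $J^\star$. Section 3.2 establishes the properties of each step.

### 3.1. Algorithm Statement

Starting from $W_T=I$, compute
$$
\begin{gathered}
W_k=I+F^\top WF+\omega(MCA)^\top MCA,\\
Z=G^\top C^\top R^{-1}C,\qquad \Lambda=(ZW^{-1}Z^\top)^{-1},\qquad N=W^{-1}Z^\top\Lambda .
\end{gathered} \tag{7}
$$
Note that $ZN=I$ and $N^\top WN=\Lambda$.

Next, let $\mathcal V_T=\operatorname{int}X_T$ and
$$
\mathcal U_k=\{(x,d)\in\operatorname{int}X_k\times\operatorname{int}D_k:\ Ax+Gd\in\mathcal V_{k+1}\}.
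$$
Write $\mathcal U_k(x)=\{d:(x,d)\in\mathcal U_k\}$ and $\mathcal V_k=\{x:\mathcal U_k(x)\ne\emptyset\}$. These sets are open and convex. The section $\mathcal U_k(x)$ consists of the inputs that allow the noise-free system to remain strictly feasible until time $T$.

Set $J_T=0$. For $x\in\mathcal V_k$, define
$$
J_k(x)=\inf_\psi\int\Big(4\|\nabla\psi(z)\|_{\Lambda_k}^2+J_{k+1}(A_kx+G_kz)\,\psi(z)^2\Big)\,dz, \tag{8}
$$
where $\psi$ ranges over the test functions on $\mathcal U_k(x)$. Thus $J_k(x)$ is the ground-state energy of a Schrödinger operator whose potential is the next value function. Finally, put
$$
J^\star\triangleq J_0(0).
$$
This number does not depend on $\sigma$.

Let $\epsilon=c_1\rho$ and $\theta=1-4\epsilon$. We choose $c_1$ large, and then $c_0$ small enough that $\epsilon\le1/8$. The vector fields $g_{k,x}$ used below are built offline, in Lemma 6, from ground states associated with (8).

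**Algorithm 1** (`GSE`). Start from $\xi_0=\mu_0=0$, with the correction on. At each step:

1. **Unconstrained update:** compute $\hat d_k^u$ and $\hat x_{k+1}^u$ by (2).
2. **Reference update:** set $\eta_k=\theta\hat d_k^u+H(\xi_k-\theta\hat x_k^u)$ and $\xi_{k+1}=A\xi_k+G\eta_k$.
3. **Correction update:** if the correction is on, set $\mu_{k+1}=F\mu_k+\sigma^2\theta Ng_{k,\xi_k}(\eta_k)$. Otherwise set $\mu_{k+1}=F\mu_k$.
4. **Output:** return $\hat x_{k+1}=\hat x_{k+1}^u+\mu_{k+1}$ and $\hat d_k=\hat d_k^u-MCA\mu_k$.
5. **Switch:** if $(\xi_k,\eta_k)\notin(1-3\epsilon)\mathcal U_k$, turn the correction off for all later steps.

### 3.2. Algorithm Derivation

**Unconstrained update.** Define
$$
\Xi=\begin{bmatrix}\Gamma G\\ I\end{bmatrix}P^d,\qquad
\bar F=\begin{bmatrix}F\\-MCA\end{bmatrix},\qquad
\Omega=-(P_k^{-1}A^{-1}\Gamma^{-1}N)^\top .
$$
The matrix $\Omega$ will be the attacker's feedback gain on the estimation error.

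**Proposition 3.** Under Assumption 1, the matrices $P_k^{-1},W_k,\Lambda_k^{\pm1},N_k,\Omega_k$ exist and are bounded. Moreover,
$$
ZK=G^\top C^\top R^{-1},\qquad Z(I-KC)=0, \tag{9}
$$
$$
\operatorname{Cov}(\iota_k,e_{k+1})=-\sigma^2CG\,\Xi^\top,\qquad \operatorname{Cov}(\tilde x_k^u,e_{k+1})=\sigma^2P_k\bar F^\top, \tag{10}
$$
$$
\Xi-\bar FP_k\Omega^\top=\begin{bmatrix}N\\0\end{bmatrix}. \tag{11}
$$

**Proof:** From $I-CL=R\Sigma^{-1}$ we get $R^{-1}C\Gamma=\Sigma^{-1}C$. Consequently,
$$
\Gamma^{-1}=I+P^-C^\top R^{-1}C,\qquad MC=P^dZ\Gamma,\qquad Z\Gamma GP^d=I .
$$
Therefore $ZK=G^\top C^\top(R^{-1}CL+\Sigma^{-1})=G^\top C^\top R^{-1}$, which gives (9).

Every vector $a$ equals $(I-KC)^\top a+C^\top K^\top a$, so
$$
P_{k+1}-FP_kF^\top=(I-KC)Q(I-KC)^\top+KRK^\top\ge cI .
$$
Thus $P_{k+1}\ge cI$ and $FP_kF^\top\le(1-c')P_{k+1}$. Products of the $F_k$ therefore decay geometrically, and $W_k\ge I$ is bounded. The matrix $Z$ has the bounded right inverse $\Gamma GP^d$, where $P^d=M\Sigma M^\top$. The remaining bounds follow.

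We have $\operatorname{Cov}(\tilde d_k^u,\iota_k)=-\sigma^2M\Sigma$ and
$$
\operatorname{Cov}(\tilde x_{k+1}^u,\iota_k)=\sigma^2(L-K)\Sigma=-\sigma^2\Gamma GM\Sigma .
$$
Since $M\Sigma=P^d(CG)^\top$, the first identity in (10) follows. The second follows from (4).

Finally, $MC\Gamma^{-1}N=P^dZN=P^d$. Since $I-KC=\Gamma(I-GMC)$, also $(I-KC)\Gamma^{-1}N=N-\Gamma GP^d$. These two identities give (11). ∎

**Correction update.** By (4) and (9), $Z\tilde x_{k+1}^u$ depends only on $v_{k+1}$, which the attacker has not seen. The correction is designed to interact only with this component. For a vector field $h$ on $\mathbb R^p$, put
$$
\mathcal S_kh=2\operatorname{div}(\Lambda_kh)+\|h\|_{\Lambda_k}^2 .
$$

**Proposition 4.** Let Assumption 1 hold. Let $h_k$ be smooth fields, chosen measurably from $y_1,\dots,y_k$, whose values and first derivatives have a deterministic bound. Put $\mu_0=0$ and $\mu_{k+1}=F\mu_k+\sigma^2Nh_k(\hat d_k^u)$. Then, under every attack, the outputs in step 4 have risk
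$$
\mathcal R=\mathcal R^u+\sigma^4\,\mathbb E\sum_{k=0}^{T-1}(\mathcal S_kh_k)(\hat d_k^u). \tag{12}
$$

**Proof:** Write $z_k=F\tilde x_k+(I-KC)w_k-Kv_{k+1}$. The errors satisfy
$$
\tilde x_{k+1}=z_k-\sigma^2Nh_k,\qquad \tilde d_k=-M(CA\tilde x_k+Cw_k+v_{k+1}).
$$
By (9) and $WN=Z^\top\Lambda$,
$$
\|\tilde x_{k+1}\|_W^2=\|z_k\|_W^2+2\sigma^2v_{k+1}^\top R^{-1}CG\Lambda h_k+\sigma^4\|h_k\|_\Lambda^2 .
$$
The noise $v_{k+1}$ is independent of the pair formed by the field $h_k$ and the vector $\hat d_k^u-Mv_{k+1}$. Gaussian integration by parts and $MCG=I$ give
$$
\mathbb E[v_{k+1}^\top R^{-1}CG\Lambda h_k]=\sigma^2\,\mathbb E\operatorname{tr}(CG\Lambda h_k'M)=\sigma^2\,\mathbb E\operatorname{div}(\Lambda h_k),
$$
where $h_k'$ is the Jacobian.

Also, $\tilde x_k$ is independent of $(w_k,v_{k+1})$. By (7),
$$
\mathbb E\big[\|\tilde x_{k+1}\|_{W_{k+1}}^2+\omega\|\tilde d_k\|^2\big]=\mathbb E\|\tilde x_k\|_{W_k-I}^2+\kappa_k+\sigma^4\,\mathbb E\,\mathcal S_kh_k ,
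$$
where $\kappa_k$ depends neither on the attack nor on the fields. Sum over $k$, use $W_T=I$, and subtract the same identity with all $h_k=0$. ∎

**Value recursion.** The regularity of $J_k$ follows from convexity of the constraints.

**Lemma 5.** Under Assumption 1:

(i) Every $\mathcal U_k$ contains $r_1\mathbb B$, for a constant $r_1>0$.

(ii) $J_k$ is finite and continuous on $\mathcal V_k$. For $x,x'\in\mathcal V_k$ and $0<\lambda\le1$,
$$
J_k(\lambda x+(1-\lambda)x')\le\lambda^{-2}J_k(x).
$$

(iii) $cT\le J^\star=O(T)$, and $J_k=O(T/\epsilon^2)$ on $(1-\epsilon)\mathcal V_k$.

**Proof:** (i) Start from $\|(x,d)\|\le r_1$ and continue with $d_j=H_jx_j$. All later states and inputs are $O(r_1)$, so they have norm below $r_0$ when $r_1$ is small.

(ii) Use backward induction. Finiteness follows from continuity of $J_{k+1}$.

Fix $d'\in\mathcal U_k(x')$. The map $d\mapsto\lambda d+(1-\lambda)d'$ sends $\mathcal U_k(x)$ into $\mathcal U_k(\lambda x+(1-\lambda)x')$. Transport the density $\psi^2$ by this map. The gradient term in (8) is multiplied by $\lambda^{-2}$. By induction, the potential term is multiplied by at most $\lambda^{-2}$. This proves the inequality.

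Suppose that $x+s\mathbb B\subset\mathcal V_k$ and $\|x'-x\|\le(1-\lambda)s$. Each of $x,x'$ is $\lambda$ times the other plus $1-\lambda$ times a point of $x+s\mathbb B$. Hence $\lambda^2J_k(x)\le J_k(x')\le\lambda^{-2}J_k(x)$, which proves continuity.

(iii) The Poincaré inequality on the bounded set $D_k$ gives $\inf J_k\ge c+\inf J_{k+1}$. Thus $J^\star\ge cT$.

Fix a test function $\psi_0$ supported in a small ball. Starting from zero at time $k$, any inputs $d_j\in H_jx_j+\operatorname{supp}\psi_0$ keep $(x_j,d_j)$ in $r_1\mathbb B$. Using $\psi_0(\cdot-H_jx_j)$ at each step of (8) gives $J_k(0)=O(T)$. Now apply (ii) with $x=0$ and $\lambda=\epsilon$. ∎

**Correction fields.** Consider the states in $(1-3\epsilon)\mathcal V_k$ that the noise-free system can reach from zero with inputs in the sets $D_j$. Their closure $\mathcal C_k$ is a compact subset of $\mathcal V_k$. It contains $\xi_k$ whenever the correction is on at step $k$.

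**Lemma 6.** Under Assumption 1, there is a Borel map $x\mapsto g_{k,x}\in C_c^\infty(\mathbb R^p;\mathbb R^p)$ on $\mathcal C_k$, with finitely many values, such that
$$
\mathcal S_kg_{k,x}(d)\le J_{k+1}(Ax+Gd)-J_k(x)+\epsilon\quad\text{if }(x,d)\in(1-3\epsilon)\mathcal U_k, \tag{13}
$$
$$
\mathcal S_kg_{k,x}(d)\le O(T/\epsilon^2)\quad\text{for all }d\in\mathbb R^p. \tag{14}
$$

**Proof:** Fix $x^0\in\mathcal C_k$. For $j=0,1,2$, let $O_j=\{d:(x^0,d)\in(1-j\epsilon)\mathcal U_k\}$. These sets are bounded, open and convex. Lemma 5(i) and convexity give two facts:

- $O_{j+1}+\epsilon r_1\mathbb B\subset O_j$ for $j=0,1$.
- If $\|x-x^0\|\le\epsilon r_1$ and $(x,d)\in(1-3\epsilon)\mathcal U_k$, then $d\in O_2$.

If $O_2$ is empty, the zero field therefore works near $x^0$.

Otherwise, put $q(d)=J_{k+1}(Ax^0+Gd)$. By Lemma 5, $q$ is continuous and $O(T/\epsilon^2)$ on $\overline{O_1}$. Choose a polynomial $\bar q$ within $\epsilon/4$ of $q$ there.

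Let $\psi>0$ be the ground state on $O_1$ with potential $\bar q$, and let $\lambda$ be its energy (Appendix A). Since $O_1\subset\mathcal U_k(x^0)$, we have $\lambda\ge J_k(x^0)-\epsilon/4$. On $O_1$, the field $g^0=2\nabla\log\psi$ satisfies
$$
\mathcal S_kg^0=\frac{4\operatorname{div}(\Lambda\nabla\psi)}{\psi}=\bar q-\lambda\le q-J_k(x^0)+\frac\epsilon2 . \tag{15}
$$

Take a smooth $\varphi:\mathbb R^p\to[0,\pi/2]$ with $\|\nabla\varphi\|=O(1/\epsilon)$, equal to zero on $O_2$ and to $\pi/2$ at distance at least $\epsilon r_1/2$ from $O_2$. The field $g=\cos^2(\varphi)\,g^0$ is smooth and compactly supported in $O_1$. Completing the square gives
$$
\mathcal S_kg=\cos^2(\varphi)\,\mathcal S_kg^0+4\|\nabla\varphi\|_\Lambda^2-\|\sin(\varphi)\cos(\varphi)\,g^0+2\nabla\varphi\|_\Lambda^2 .
$$
Together with (15), this proves (14).

On $O_2$ we have $g=g^0$. By (15), continuity of $J_k$ and $J_{k+1}$, and compactness of $\overline{O_2}$, the same field satisfies (13) for all $x$ near $x^0$. A finite subcover of $\mathcal C_k$ completes the proof. ∎

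## 4. Performance and Stability Analysis

Section 4.1 proves the lower bound, shows that `GSE` attains it, and compares it with projection. Section 4.2 treats attacks that violate the constraints.

### 4.1. Performance Analysis

We repeatedly use the following union bound, which needs no independence.

**(G)** Given $O(T)$ centered Gaussian vectors with covariances $O(\sigma^2)$, all of them have norm $O(\rho)$ outside an event of probability at most $\sigma^{10}$.

The attacks below contain Gaussian terms, so they can leave $D_k$. The next lemma removes this defect.

**Lemma 7.** Let Assumption 1 and (6) hold. Suppose that every estimator has risk at least $r$ under an attack $d^*$. Suppose also that, outside an event $\mathcal E$ of probability $\beta\le\sigma^3$, all constraints hold and $\|e_t\|\le1$ for all $t$. Then there is an admissible attack under which every estimator has risk at least $r-O(T\sqrt\beta)$.

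**Proof:** Compute $d_k^*$ on a simulated copy of (1) driven by the same noise, and apply its nearest point in $D_k$. The two runs agree outside $\mathcal E$, so the new attack is admissible.

Given an estimator, form a second one by projecting $\hat x_t-\hat x_t^u$ and $\hat d_{t-1}-\hat d_{t-1}^u$ onto unit balls. Outside $\mathcal E$ this does not increase the loss, because the unconstrained errors lie in those balls.

Under $d^*$, the second estimator has risk at least $r$, and its total loss has second moment $O(T^2)$. By Cauchy–Schwarz, $\mathcal E$ contributes $O(T\sqrt\beta)$ to that risk. ∎

**Theorem 8.** Under Assumption 1 and (6), there is an admissible attack under which every estimator satisfies
$$
\mathcal R\ge\mathcal R^u-\sigma^4J^\star(1+O(\rho)).
$$

**Proof:** For $x\in\mathcal V_k$, choose a test function $\psi_{k,x}$ whose value in (8) is below $J_k(x)+\epsilon$. By Lemma 5(ii) and openness of $\mathcal U_k$, the same function works near $x$. A countable cover therefore makes the choice Borel in $x$. Write
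$$
\mathcal I_k(x)=4\int\|\nabla\psi_{k,x}\|_{\Lambda_k}^2 .
$$

We construct the attack together with a reference trajectory $(\xi_k,\eta_k)$, distinct from the one in Algorithm 1. Let $\zeta_0,\zeta_1,\dots$ be independent uniform seeds, and put $Y_k=(y_1,\dots,y_k,\zeta_0,\dots,\zeta_{k-1})$. Start from $\xi_0=0$. At step $k$, the state $\xi_k\in\mathcal V_k$ is a function of $Y_k$, and the attacker proceeds as follows.

1. Draw $\delta_k$ with density $\psi_{k,\xi_k}^2$, using a fresh private seed.
2. With $\Delta_k=\hat x_k^u-\theta\xi_k$, apply
$$
d_k=\theta\delta_k+H\Delta_k+\Omega\tilde x_k^u . \tag{16}
$$
3. After $y_{k+1}$ is observed, use $\zeta_k$ to draw $\eta_k$ from the conditional law of $\delta_k$ given $(Y_k,y_{k+1})$. Take a version of this law supported in $\mathcal U_k(\xi_k)$, and set $\xi_{k+1}=A\xi_k+G\eta_k$.

The resampling in step 3 makes $\xi_{k+1}$ a function of $Y_{k+1}$ and ensures that
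$$
(Y_k,y_{k+1},\eta_k)\ \text{and}\ (Y_k,y_{k+1},\delta_k)\ \text{have the same law.} \tag{17}
$$
In particular, $\eta_k$ has conditional density $\psi_{k,\xi_k}^2$ given $Y_k$. Hence
$$
\mathbb E\,\mathcal I_k(\xi_k)+\mathbb EJ_{k+1}(\xi_{k+1})\le\mathbb EJ_k(\xi_k)+\epsilon .
$$
Summing over $k$ gives
$$
\sum_{k<T}\mathbb E\,\mathcal I_k(\xi_k)\le J^\star+T\epsilon . \tag{18}
$$

**Claim 9.** With probability at least $1-\sigma^{10}$, the attack (16) satisfies all constraints, and $\|e_t\|\le1$ for all $t$.

*Proof:* By (4) and (16),
$$
\hat d_k^u-H\Delta_k-\theta\delta_k=\Omega\tilde x_k^u+M\iota_k ,
$$
which is centered Gaussian with covariance $O(\sigma^2)$. The vector $\hat d_k^u-H\Delta_k$ is a function of $(Y_k,y_{k+1})$. By (17), $b_k=\hat d_k^u-H\Delta_k-\theta\eta_k$ has the same Gaussian law.

By (3),
$$
\Delta_{k+1}=(A+GH)\Delta_k+Gb_k+\ell_k,\qquad\Delta_0=0 .
$$
Apply (G) to $x_0$ and to all $b_k,\ell_k,e_t$. On the resulting event, stability of $A+GH$ gives $\Delta_k=O(\rho)$ for every $k$. Therefore
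$$
d_k=\theta\delta_k+O(\rho),\qquad x_k=\theta\xi_k+\Delta_k+\tilde x_k^u=\theta\xi_k+O(\rho).
$$
These constants do not depend on $c_1$, so for large $c_1$ the remainders have norm at most $\epsilon r_0$. Since $\delta_k\in D_k$ and $\xi_k\in X_k$, convexity gives $d_k\in D_k$ and $x_k\in X_k$. Finally, $\|e_t\|=O(\rho)\le1$ for small $c_0$. □

For $k<t$, let $\Phi_{t,k}$ be the transition matrix of (4) from $e_{k+1}$ to $e_t$. Thus $e_t-\Phi_{t,k}e_{k+1}$ depends only on the pairs $(w_j,v_{j+1})$ with $j>k$. Put
$$
s_k=\frac{2\nabla\psi_{k,\xi_k}(\delta_k)}{\psi_{k,\xi_k}(\delta_k)},\qquad m_t=\sum_{k<t}\Phi_{t,k}\begin{bmatrix}N_k\\0\end{bmatrix}s_k .
$$
These vectors are defined almost surely. They are square integrable by (18).

**Claim 10.** Under (16), $\mathbb E[e_t\mid Y_t]=\sigma^2\theta^{-1}\,\mathbb E[m_t\mid Y_t]$.

*Proof:* Condition on $\zeta_0,\dots,\zeta_{t-1}$. Let $n=(x_0,w_0,\dots,w_{t-1},v_1,\dots,v_t)$, with Gaussian density $\phi$. The vector $(n,d_0,\dots,d_{t-1})$ has density
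$$
f=\phi(n)\prod_{k<t}\theta^{-p}\psi_{k,\xi_k}(\delta_k)^2,\qquad \delta_k=\theta^{-1}(d_k-H_k\Delta_k-\Omega_k\tilde x_k^u).
$$
Fix $a\in\mathbb R^{m+p}$. Let a dot denote differentiation in the constant direction
$$
\dot n=\sigma^{-2}\operatorname{Cov}(n,e_t)\,a,\qquad \dot d_k=\Xi_k^\top\Phi_{t,k}^\top a .
$$
By (10),
$$
\dot\iota_k=-CG\,\Xi^\top\Phi_{t,k}^\top a,\qquad \dot{\tilde x}{}_k^u=P_k\bar F^\top\Phi_{t,k}^\top a .
$$
Thus (3) gives $\dot\nu_k=0$ for all $k<t$. The measurements $y_1,\dots,y_t$ are constant on every line in this direction, and so are $\xi_k$ and $\Delta_k$. In particular, $f$ is smooth on each such line, although it is only measurable in other directions.

By (11), $\theta\dot\delta_k=[N_k^\top\ \ 0]\,\Phi_{t,k}^\top a$. Also $\dot\phi/\phi=-\sigma^{-2}a^\top e_t$. Hence
$$
\dot f=f\,a^\top(\theta^{-1}m_t-\sigma^{-2}e_t)
$$
where $f>0$, and $\dot f=0$ elsewhere. This function is integrable.

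Let $h$ be a bounded measurable function of the measurements. It is constant on the lines above, and $\dot f$ integrates to zero on almost every such line. Fubini's theorem gives $\int h\dot f=0$. Since $h$ and $a$ are arbitrary, the claim follows. □

Write $\|(x,d)\|_\omega^2=\|x\|^2+\omega\|d\|^2$. The error of any estimator at time $t$ is $e_t$ minus a function of $Y_t$. By Claim 10 and Jensen's inequality,
$$
\mathcal R\ge\mathcal R^u-\sum_{t=1}^T\mathbb E\big\|\mathbb E[e_t\mid Y_t]\big\|_\omega^2\ge\mathcal R^u-\frac{\sigma^4}{\theta^2}\sum_{t=1}^T\mathbb E\|m_t\|_\omega^2 .
$$

Given the noise, the seeds $\zeta_j$, and $\delta_0,\dots,\delta_{k-1}$, the score $s_k$ has mean $\int\nabla(\psi_{k,\xi_k}^2)=0$. The scores are therefore mutually uncorrelated. The recursion (7) states that
$$
\sum_{t=k+1}^T\Big\|\Phi_{t,k}\begin{bmatrix}z\\0\end{bmatrix}\Big\|_\omega^2=\|z\|_{W_{k+1}}^2 .
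$$
Since $N^\top WN=\Lambda$,
$$
\sum_{t=1}^T\mathbb E\|m_t\|_\omega^2=\sum_{k<T}\mathbb E\|s_k\|_{\Lambda_k}^2\le\sum_{k<T}\mathbb E\,\mathcal I_k(\xi_k)\le J^\star+T\epsilon .
$$
Claim 9 and Lemma 7 now give an admissible attack with
$$
\mathcal R\ge\mathcal R^u-\sigma^4\theta^{-2}(J^\star+T\epsilon)-O(T\sigma^5).
$$
The theorem follows from $J^\star\ge cT$ and $\sigma=O(\rho)$. ∎

The next theorem shows that this bound is attained.

**Theorem 11.** Under Assumption 1 and (6), `GSE` has risk at most $\mathcal R^u-\sigma^4J^\star(1-O(\rho))$ under every admissible attack. Consequently,
$$
\boxed{\ \mathcal R^\star=\mathcal R^u-\sigma^4J^\star\Big(1+O\big(\sigma\sqrt{\log(T/\sigma)}\big)\Big).\ } \tag{19}
$$

**Proof:** Here $(\xi_k,\eta_k)$ is the reference trajectory of Algorithm 1. Let $\tau$ be the first $k<T$ with $(\xi_k,\eta_k)\notin(1-3\epsilon)\mathcal U_k$, and let $\tau=\infty$ if there is none.

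The event $\{k\le\tau\}$ is determined by $y_1,\dots,y_k$. Proposition 4 therefore applies with
$$
h_k(z)=\theta\,g_{k,\xi_k}\big(\theta z+H(\xi_k-\theta\hat x_k^u)\big)\quad\text{for }k\le\tau,
$$
and with $h_k=0$ afterwards. For $k\le\tau$, we have $\mathcal S_kh_k(\hat d_k^u)=\theta^2\mathcal S_kg_{k,\xi_k}(\eta_k)$.

The reference obeys the noise-free dynamics exactly, so the bounds (13) telescope over $k<\min(\tau,T)$. If $\tau=\infty$, the final term is $J_T=0$. Otherwise the final term is $J_\tau(\xi_\tau)=O(T/\epsilon^2)$ by Lemma 5(iii), and (14) bounds step $\tau$ itself. Under every attack, we obtain
$$
\mathcal R\le\mathcal R^u+\sigma^4\theta^2\Big(-J^\star+T\epsilon+O(T/\epsilon^2)\,\mathbb P(\tau<\infty)\Big). \tag{20}
$$

By (3) and step 2,
$$
\xi_{k+1}-\theta\hat x_{k+1}^u=(A+GH)(\xi_k-\theta\hat x_k^u)-\theta\ell_k .
$$
Hence $\xi_k-\theta x_k$ and $\eta_k-\theta d_k$ are centered Gaussian with covariance $O(\sigma^2)$. For large $c_1$, (G) shows that all of them have norm below $\epsilon r_0$ with probability at least $1-\sigma^{10}$.

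If the true trajectory also satisfies the constraints, then
$$
\xi_k\in\theta X_k+\epsilon\operatorname{int}X_k\subset(1-3\epsilon)\operatorname{int}X_k ,
$$
and likewise $\eta_k\in(1-3\epsilon)\operatorname{int}D_k$. The reference divided by $1-3\epsilon$ is then a strictly feasible noise-free trajectory, so $\tau=\infty$.

Thus $\mathbb P(\tau<\infty)\le2\sigma^3$ under an admissible attack. Since $\sigma^3/\epsilon^2=O(\rho)$ and $J^\star\ge cT$, (20) gives the first assertion. Theorem 8 then gives (19). ∎

Call an estimator *projection-type* if it returns the unconstrained estimates for as long as all of them lie in the interiors of their constraint sets. `CARE` is projection-type for any choice of projection weights.

**Theorem 12.** Under Assumption 1 and (6), the worst-case risk is at least $\mathcal R^u-O(Te^{-c/\sigma^2})$ in each of the following cases.

(i) The estimator is projection-type.

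(ii) The estimator is arbitrary, but admissible attacks may also use $v_{k+1}$ in choosing $d_k$.

**Proof:** For (i), take $d_k=Hx_k$. For (ii), take $d_k=H\hat x_k^u-M\iota_k$, so that $\hat x_{k+1}^u=(A+GH)\hat x_k^u+\ell_k$.

In both cases, the states, inputs, unconstrained estimates and errors are centered Gaussian with covariance $O(\sigma^2)$. Condition (6) gives $T\le e^{c_0^2/\sigma^2}$. For small $c_0$, all these vectors therefore have norm below $\min(r_0,1)$ outside an event of probability at most $e^{-2c/\sigma^2}\le\sigma^3$.

(i) Make the attack admissible as in Lemma 7. Outside the exceptional event, the estimator has the same loss as (2). That loss has second moment $O(T^2)$, so Cauchy–Schwarz gives the bound.

(ii) The innovation is $\nu_k=CGH\hat x_k^u+(I-CGM)\iota_k$. Hence $y_1,\dots,y_t$ are functions of the vectors $(I-CGM)\iota_k$ with $k<t$. By (10) and $(I-CGM)CG=0$, these Gaussian vectors are uncorrelated with $e_t$, and thus jointly independent of it. Every estimator has risk at least $\mathcal R^u$ under this attack. The proof of Lemma 7 applies unchanged. ∎

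**Remark 13.** Feedback changes what an attack constraint is useful for. For $T=1$ we have $W_1=I$, so $J^\star$ does not depend on $\omega$. At order $\sigma^4$, the bound on $d_0$ then helps only the estimate of $x_1$. In the static theory, a bound on a parameter improves the estimate of that parameter. Here the term $\Omega\tilde x_k^u$ in (16) removes that benefit, through the zero block in (11). Accordingly, `GSE` changes $\hat d_k^u$ only through its earlier corrections to the state.

**Remark 14.** The attack in Theorem 8 needs only the states and measurements up to time $k$ in order to choose $d_k$. Thus (19) is the same whether or not the attacker sees $w_k$. By Theorem 12(ii), additionally seeing $v_{k+1}$ eliminates the $\sigma^4$ term.

### 4.2. Stability Analysis

A defender may misjudge the limits of the attacker. The time-averaged mean-square error of `GSE` stays bounded in that case too.

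**Theorem 15.** Under Assumption 1 and (6), for every attack, admissible or not, the risk of `GSE` satisfies
$$
\mathcal R\le\Big(1+O\big(1/\log(T/\sigma)\big)\Big)\mathcal R^u .
$$

**Proof:** Inequality (20) holds for every attack. Bounding the probability by one gives
$$
\mathcal R-\mathcal R^u\le O(T\sigma^4/\epsilon^2)=O\big(T\sigma^2/\log(T/\sigma)\big).
$$
By Proposition 3, $\mathcal R^u\ge cT\sigma^2$. ∎

## 5. Illustrative Example

### 5.1. Setup

Consider the longitudinal part of the vehicle model in [1], with the sampling period as the time unit. The entries $x(1)$ and $x(2)$ are the deviations of position and speed from a nominal path. The attack acts on the acceleration:
$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=I,\qquad R=\operatorname{diag}(R_{11},R_{22}).
$$
The matrices $Q,R,P_0$ are positive definite. We impose $|d_k|\le b_0$, and possibly $|x_k(1)|\le b_1$ or $|x_k(2)|\le b_2$.

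The gain $K=I$ satisfies $KCG=G$, so $\operatorname{tr}P_k\le\operatorname{tr}R$ for $k\ge1$. The pair $(A,G)$ is controllable. Hence Assumption 1 holds, and (7) gives
$$
\Lambda_k=R_{22}^2\big/(W_{k+1}^{-1})_{22}.
$$

### 5.2. Results

On an interval of half-length $b$, the operator $-4\Lambda\,\partial^2$ has ground-state energy $\pi^2\Lambda/b^2$. In each case of Table 1, the length of $\mathcal U_k(x)$ is the same at all strictly feasible reachable states. The potential in (8) is then constant, and the energies add.

**Table 1.** The coefficient in (19).

| Limits | Condition | $J^\star/\pi^2$ |
|---|---|---|
| Acceleration | none | $b_0^{-2}\sum_{k<T}\Lambda_k$ |
| Acceleration and speed | $b_0\ge2b_2$ | $b_2^{-2}\sum_{k<T}\Lambda_k$ |
| Acceleration and position | $b_0\ge4b_1$ | $b_1^{-2}\sum_{k<T-1}\Lambda_k+b_0^{-2}\Lambda_{T-1}$ |

In the second row, $\mathcal U_k(x)=\{d:|x(2)+d|<b_2\}$. In the third row, for $k<T-1$,
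$$
\mathcal U_k(x)=\{d:|x(1)+2x(2)+d|<b_1\}.
$$
The acceleration limit is inactive here, because $d_k$ is a second difference of positions in $(-b_1,b_1)$. Before smoothing and cutoff, the correction field is
$$
-\frac{\pi}{b_1}\tan\frac{\pi\,(x(1)+2x(2)+d)}{2b_1}.
$$
Thus the estimate at time $k+1$ benefits from the position limit at time $k+2$. A projection at time $k+1$ does not use that limit.

The two kinds of constraint also interact. Take $T=2$ and $b_0=b_2=1$. Then $\mathcal U_1(x)$ has length $2-|x(2)|$, and $J^\star$ is the ground-state energy on $(-1,1)$ of
$$
-4\Lambda_0\,\partial_z^2+\frac{4\pi^2\Lambda_1}{(2-|z|)^2}.
$$
The potential exceeds $\pi^2\Lambda_1$ except at zero. Hence $J^\star>\pi^2(\Lambda_0+\Lambda_1)$, which is the value in Table 1 when only one of the two unit limits is effective.

## 6. Conclusion

Under Assumption 1 and at small noise, convex state and attack constraints reduce the minimax error by $\sigma^4J^\star(1+O(\rho))$, where $J^\star$ is given by the recursion (8). A recursive correction attains this reduction, and a single feedback attack shows that no estimator does better. Projection guarantees at most an exponentially small part of it.

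These results concern worst-case error, and projection can still help against particular attacks near the boundary. We have not treated large noise, attack detection, or the cost of solving (8) in high dimension.

## Appendix A. Ground States

**Theorem 16** ([21], Theorem 8.38 and Corollary 8.11). Let $O\subset\mathbb R^p$ be nonempty, bounded, open and connected. Let $\Lambda>0$, and let $q$ be a polynomial. Let $\lambda$ be the infimum of $\int(4\|\nabla\psi\|_\Lambda^2+q\psi^2)$ over test functions on $O$. Then some strictly positive $\psi\in C^\infty(O)$ satisfies
$$
-4\operatorname{div}(\Lambda\nabla\psi)+q\psi=\lambda\psi\quad\text{on }O .
$$
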